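# Blind Selection of Eigenvector Centrality on Sparse Random Graphs: Superpolynomial Lower Bounds and a Jump in the Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Roddenberry and Segarra estimate the eigenvector centrality of a hidden graph by choosing the sample covariance eigenvector that is closest to having constant sign. We study how many Gaussian signals this rule needs on the giant component of $G(n,d/n)$, in the worst case over filters with relative eigengap at least $1/3$. For fixed $d\ge5$ it needs $n^{\Theta(\log\log n)}$ signals. For $d\to\infty$ with $d=n^{o(1)}$ we find the exact exponent of $n$. It is $(1+o(1))\log\log n/\log d$ when $d$ is a constant factor below $d_c=\sqrt{2\log n/\log\log n}$, and $1+o(1)$ when $d$ is a constant factor above, so it jumps from 2 to 1. The lower bounds below $d_c$ extend to every estimator that must also work on weighted graphs with loops. For fixed $d\ge5$, a superpolynomial bound remains when the edge set and the filter are known and only edge weights arbitrarily close to 1 are hidden.

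## I. Introduction

Measurements at the nodes of a network are often easier to obtain than its edges. When they are filtered white noise, their covariance shares its eigenvectors with the adjacency matrix. The eigenvector centrality is one of these, and it is the only one whose entries all have the same sign.

Consider, however, a social network with two popular members who are far apart. Each gives rise to an eigenvector that is positive nearby and tiny elsewhere. At most one of the two is the centrality, and the negative entries that disqualify the other may lie far below the sampling noise. This suggests the question studied here: *On a typical sparse network, how many signals does it take before signs reveal the centrality?*

**Related work.** For low-pass filters, the leading sample eigenvector can be used [2], [3]. For general filters, Roddenberry and Segarra [1] proposed selection by signs. Their sampling requirement scales as $u_{\min}^{-2}$, where $u_{\min}$ is the smallest centrality. They note that it is only sufficient, find it pessimistic on an Erdős–Rényi graph, and suggest refining it using the other eigenvectors [1, Remark 1]. He and Wai [4] and Zhang, He and Wai [5] use signs to detect low-pass filters. The guarantee in [5, Theorem 1] assumes that every other eigenvector is separated from the same-signed vectors. These guarantees are all upper bounds.

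On dense random graphs, eigenvector signs are balanced [6]. On sparse ones, nodes of high degree determine the largest eigenvalue [7] and localize the centrality [8]. The threshold $d_c$ for this effect follows from [7]. Alt, Ducatez and Knowles [9] and Hiesmayr and McKenzie [10] prove that extreme eigenvectors localize, using lower bounds on eigenvalue spacings. For fixed $d$, the errors in [10, Theorem 1.4] are powers of $1/\log n$. We need the size of the negative part of an eigenvector, which turns out to be $n^{-\Theta(\log\log n)}$. We obtain it from a Perron–Frobenius argument inside the spectrum that needs no spacing estimate.

**Contributions.** We make three contributions, for Gaussian signals and $5\le d=n^{o(1)}$.

1. Below $d_c$, we exhibit a non-leading eigenvector that is almost nonnegative. Its negative part has the smallest possible exponent when $d\to\infty$ (Theorem 1).
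2. We bound the worst-case sample complexity of the rule of [1] from both sides. When $d\to\infty$ away from $d_c$, it is $u_{\min}^{-2+o(1)}$. Thus no refinement that holds for all filters with the given eigengap can improve the exponent in [1] on these graphs (Theorem 2).
3. We prove lower bounds for arbitrary estimators when edge weights are allowed (Theorems 2 and 3).

## II. Preliminaries

### A. Graphs and the centrality cone

Let $G$ be a connected graph with $N$ nodes, diameter $D$ and adjacency matrix $A$. Let $\lambda_1$ be its largest eigenvalue and $u>0$ the corresponding unit eigenvector. Graphs are simple and unweighted unless we say otherwise. Norms are Euclidean or operator norms.

Write $v=v_+-v_-$ for the positive and negative parts of a vector. Its distance to the cone of same-signed vectors is
$$\kappa(v)=\min\{\|v_+\|,\|v_-\|\}.$$
For every unit vector $v\perp u$,
$$\sqrt2\,\kappa(v)\ \ge\ u_{\min}\ \ge\ \frac{\|u\|_1}{(D+1)\lambda_1^D}.\tag{1}$$
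Indeed, if $\|v_+\|\ge\|v_-\|$, then $\|v_-\|\ge\langle u,v_-\rangle=\langle u,v_+\rangle\ge u_{\min}/\sqrt2$. For the second inequality (cf. [16]), apply to $u$ the matrix $\sum_{k=0}^DA^k$, whose entries are at least 1.

### B. Graph signals and graph filters

We observe $m$ independent signals $y=\mathcal H(A)w$, where $w\sim\mathcal N(0,I)$ and $\mathcal H$ is a polynomial. Their covariance is $C=\mathcal H(A)^2$. Let $\delta$ be the distance from the eigenvalue of $C$ belonging to $u$ to the other $N-1$ eigenvalues. A filter is *admissible* if $\delta\ge\|C\|/3>0$.

Put $\widehat C=m^{-1}\sum yy^\top$. Centering, as in [1], amounts to discarding one Gaussian sample, and we omit it. For $m\ge N$, with probability tending to one as $N\to\infty$,
$$\|\widehat C-C\|=O\big(\|C\|\sqrt{N/m}\big),\qquad\|\widehat C\|\le(4+o(1))\|C\|,\tag{2}$$
uniformly in $C$ [14, Corollary 5.35].

### C. Sparse random graphs

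Let $\mathbb G=G(n,p)$ with $p=d/n$, and let $\mathbb A$ be its adjacency matrix. Throughout, $d$ is either a constant at least 5, or tends to infinity with $d=n^{o(1)}$. We write *whp* for "with probability tending to one". In statements about random graphs, $G$ is the largest component of $\mathbb G$. Whp $N\ge0.9n$, and $N=(1-o(1))n$ if $d\to\infty$. Set
$$L=\log n,\qquad\alpha=\frac{\log L}{\log d},\qquad d_c=\sqrt{\frac{2L}{\log L}},\qquad\Delta=\frac{L}{\log(L/d)},$$
where $\Delta$ is used only for $d=o(L)$. We rely on the following published results.

First, the diameter of $\mathbb G$ is $L/\log d+2L/\log(1/\bar d)+O_P(1)$, where $\bar d<1$ solves $\bar de^{-\bar d}=de^{-d}$ [11, Theorems 1.1 and 1.2]. For $d\ge5$ we have $d-3\log d>d^{-2}$, which is equivalent to $\bar d<d^{-2}$. Hence whp
$$D\le(\beta+o(1))L/\log d\tag{3}$$
for a constant $\beta<2$, and we may take $\beta=1$ if $d\to\infty$.

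Second, whp $\|\mathbb A-\mathbb E\mathbb A\|=O(\sqrt d+\sqrt L)$ [13, Corollary 3.12 and Remark 3.13]. If $d=o(L)$, then whp [12, Corollary 1.3]
$$\|\mathbb A-\mathbb E\mathbb A\|\le(1+o(1))\sqrt\Delta+O(\sqrt d).\tag{4}$$

We call $d\le(1-c)d_c$, with $c\in(0,1)$ fixed, the *sparse regime*. There, for large $n$, we have $\alpha\ge2$, $\Delta=\Theta(L/\log L)$ and $d\le(1-c/2)\sqrt\Delta$. By Stirling's formula, for fixed $a>0$, $k\sim a\Delta$ and $n'\sim n$,
$$\mathbb P(\mathrm{Bin}(n',p)=k)\ \text{ and }\ \mathbb P(\mathrm{Bin}(n',p)\ge k)\ \text{ are both }\ n^{-a+o(1)}.\tag{5}$$
Thus whp all degrees are at most $(1+o(1))\Delta$.

Also, for fixed $a\in(0,1)$, whp $G$ has a node of degree $\lfloor a\Delta\rfloor$. To see this, set aside a set $Q$ of $\lfloor n/L\rfloor$ nodes. Whp $\mathbb G-Q$ has a component with more than $n/2$ nodes. Each node of $Q$ independently, with probability $n^{-a+o(1)}$, has exactly $\lfloor a\Delta\rfloor$ neighbors outside $Q$, including one in that component. Whp such a node exists. The first one has no neighbor in $Q$ with probability at least $1-d/L$.

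## III. Problem Statement and Algorithm

The score that [1] assigns to a unit vector $v$ equals $\sqrt{1-\kappa(v)^2}$. Their rule can therefore be written as follows.

**Algorithm 1** ([1]). Compute an orthonormal eigenbasis of $\widehat C$, and return a member that minimizes $\kappa$.

An estimator *succeeds* if it returns a unit vector $\hat u$ with $|\langle\hat u,u\rangle|\ge0.99$.

**Problem 1.** Determine $m^*(G)$, the least $m_0$ such that Algorithm 1 succeeds with probability at least $0.9$ for every $m\ge m_0$ and every admissible filter.

## IV. Theoretical Results

We start with three propositions about arbitrary graphs. In the first two, limits are taken along sequences with $N\to\infty$.

The constant in [1, Theorem 1] depends on a bound for the signal norm, and so on $N$. An entrywise perturbation argument of a known type (cf. [15]) reduces this dependence to a logarithm.

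**Proposition 1.** *There is an absolute constant $K$ such that $N<m^*(G)\le Ku_{\min}^{-2}\log N$ for all large $N$.*

*Proof.* For the upper bound, scale so that $\|C\|=1$ and write $Cu=\theta u$. Since $u_{\min}^{-2}\ge N$, (2) gives $\|\widehat C-C\|=o(1)$ whp.

Let $P=I-uu^\top$, let $S$ be $P\widehat CP$ acting on $u^\perp$, and let $b=P\widehat Cu$. Condition on the vectors $Py$. Whp $\|S\|\le2$ and $R=(\theta-S)^{-1}$ has norm at most 4. Conditionally, $b\sim\mathcal N(0,\theta S/m)$. A Gaussian union bound gives, with probability $1-O(1/N)$,
$$\|R^kb\|_\infty\le4^k\sqrt{8k\log N/m}\qquad\text{for all }k\ge1.$$
The simple eigenvalue $\hat\theta=\theta+o(1)$ of $\widehat C$ has eigenvector
$$u+(\hat\theta-S)^{-1}b=u+\sum_{k\ge1}(\theta-\hat\theta)^{k-1}R^kb.$$
The sum has norm $o(1)$ and entries $O(\sqrt{\log N/m})$. For large $K$, the eigenvector is therefore strictly positive. Every nonzero vector orthogonal to it has both signs, so Algorithm 1 selects it.

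For the lower bound, take $m=N$ and $C=I+uu^\top/2$, which comes from an admissible filter by interpolation. For every eigenpair $(\hat\theta,\hat v)$ of $\widehat C$,
$$\|b\|\le\|(\widehat C-\hat\theta)u\|\le\|\widehat C\|\sin\angle(u,\hat v).$$
Here $\|b\|^2\to3/2$ in probability and $\|\widehat C\|\le6+o(1)$. Whp all these sines exceed $0.2$, so the algorithm fails. ∎

**Proposition 2.** *Let $v$ be a unit eigenvector for a simple eigenvalue of $A$ other than $\lambda_1$, with $\kappa(v)\le\varepsilon$. Take an admissible filter with $C=I+uu^\top+2vv^\top$, and suppose $m\varepsilon^2\to0$.*

*(a) If $m/N\to\infty$ and $u_i\le\varepsilon$ for all but $o(N)$ nodes, then the inner product of $u$ with the output of Algorithm 1 tends to zero in probability.*

*(b) There is a second instance, consisting of a positively weighted graph with loops and an admissible filter, such that every estimator succeeds with probability at most $1/2+o(1)$ on one of the two instances.*

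*Proof.* The filter exists by interpolation. Choose the sign of $v$ so that $\|v_-\|\le\varepsilon$.

(a) Put $\sigma=\sqrt{N/m}$, $E=\widehat C-C$ and $\Pi=I-uu^\top-vv^\top$. By (2) and first-order perturbation theory, $\widehat C$ has unit eigenvectors
$$\hat u=u+\Pi Eu-(v^\top Eu)v+O_P(\sigma^2),\qquad\hat v=v+\tfrac12\Pi Ev+(v^\top Eu)u+O_P(\sigma^2).$$
We have $v^\top Eu=O_P(m^{-1/2})=o_P(\sigma)$. Given the values $u^\top y$, the vector $\Pi Eu$ is centered Gaussian with covariance $(2+o_P(1))\Pi/m$. The same holds for $\Pi Ev$, given the values $v^\top y$, with 3 in place of 2. Thus
$$\hat u=u+\sqrt{2/m}\,g+o_P(\sigma),\qquad\|\hat v-v\|=(\sqrt3/2+o_P(1))\sigma,$$
where $g$ is a standard Gaussian vector.

On the nodes with $u_i\le\varepsilon$, the vector $u$ has norm at most $\varepsilon\sqrt N=o(\sigma)$, while $g_-$ has norm $(1+o_P(1))\sqrt{N/2}$. Also $\|\hat u_+\|\to1$. Hence
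$$\kappa(\hat u)\ge(1-o_P(1))\sigma,\qquad\kappa(\hat v)\le(\sqrt3/2+o_P(1))\sigma.$$
Whp the algorithm rejects $\hat u$. Its output is then orthogonal to $\hat u=u+o_P(1)$.

(b) We use Le Cam's two-point method. Perturbing $|v|$ gives a strictly positive unit vector $u'$ with $\|u'-v\|\le3\varepsilon$. Let $Q$ be the plane rotation taking $v$ to $u'$. For small $t\in(0,1)$, the matrix
$$A'=u'u'^\top+t(Qu)(Qu)^\top$$
has positive entries and centrality $u'$. A filter with values $\sqrt3,\sqrt2,1$ at $1,t,0$ is admissible and gives $C'=QCQ^\top$.

Both covariances have spectrum in $[1,3]$, and $\|C-C'\|_F=O(\varepsilon)$. The Kullback–Leibler divergence between the two laws of the data is therefore $O(m\varepsilon^2)$, so their total variation distance tends to zero. Since $|\langle u,u'\rangle|\le3\varepsilon$, no output succeeds on both instances. ∎

The next proposition produces such a vector $v$. We eliminate all nodes outside a set $W$ of hubs, and then eliminate the hubs above a spectral gap. The second step changes the remaining interactions only to second order, so they stay positive.

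Let $W$ be a set of $h$ pairwise nonadjacent nodes. Let $A_0$ be the adjacency matrix of $G-W$, and let $B$ be the block of $A$ with rows outside $W$ and columns in $W$. For $t>\|A_0\|$, define
$$M(t)=B^\top(t-A_0)^{-1}B.$$
For $x\in W$, let $\mu_x$ be the largest eigenvalue of $G-(W\setminus\{x\})$.

**Proposition 3.** *Let $\nu\ge\|A_0\|+1$ and $\varepsilon\le1/(4h^2)$. Suppose that*

*(i) some $x_1,x_2\in W$ satisfy $\mu_{x_1}\ge\mu_{x_2}+1\ge\nu+2$;*

*(ii) $4h^3\varepsilon^2<M_{xy}(t)\le\varepsilon$ for all distinct $x,y\in W$ and all $t\in[\nu,\lambda_1]$.*

*Then $A$ has a simple eigenvalue below $\lambda_1$ whose unit eigenvector satisfies $\kappa(v)\le4h^2(1+\lambda_1)\varepsilon$.*

*Proof.* The function $f_x(t)=t-M_{xx}(t)$ is a Schur complement of $t-A_{G-(W\setminus\{x\})}$, so it has the sign of $t-\mu_x$. Since $f_x'\ge1$, we also have $|f_x(t)|\ge|t-\mu_x|$.

By (i), two consecutive values among the $\mu_x$ in $[\mu_{x_2},\mu_{x_1}]$ differ by at least $1/h$. Call the smaller one $\mu=\mu_{x_0}$. Split $W$ into $W_1=\{x:\mu_x>\mu\}$ and its complement $W_2$, and partition $M$ accordingly. Let
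$$t\in J=[\mu-\tfrac1{2h},\,\mu+\tfrac1{2h}]\subset[\nu,\lambda_1).$$
The diagonal entries of $M_{11}-t$ are at least $1/(2h)$. Its off-diagonal part has norm at most $h\varepsilon\le1/(4h)$. Hence $M_{11}-t\succeq I/(4h)$. Define
$$S(t)=M_{22}-t-M_{21}(M_{11}-t)^{-1}M_{12}.$$
The subtracted product is positive semidefinite, with norm at most $4h^3\varepsilon^2\le1/(4h)$. By (ii), all off-diagonal entries of $S(t)$ are positive.

At the left end of $J$, we have $S_{x_0x_0}\ge1/(4h)$. At the right end, $S(t)\preceq M_{22}-t\preceq-I/(4h)$. So the largest eigenvalue of $S(t)$ vanishes at some $t\in J$. By Perron–Frobenius, $\ker S(t)$ is spanned by a positive unit vector $z$.

Undoing the two eliminations shows that $\ker(A-t)$ is spanned by
$$\big(w,\ (t-A_0)^{-1}Bw\big),\qquad w=(w_1,z),\quad w_1=-(M_{11}-t)^{-1}M_{12}z.$$
This vector has norm at least 1, and $\|w_1\|\le4h^2\varepsilon$. The matrix $(t-A_0)^{-1}B$ is entrywise nonnegative with norm at most $\lambda_1$. Replacing $w_1$ by zero therefore gives a nonnegative vector within distance $(1+\lambda_1)\|w_1\|$. ∎

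### A. Hubs of sparse random graphs

To apply Proposition 3, we need to control both the graph without its hubs and the interactions between hubs. The first estimate adapts the decomposition of Krivelevich and Sudakov [7].

**Proposition 4.** *In the sparse regime, the following holds whp. For every $a\in[1,2]$ and every assignment of weights in $[0,a]$ to the edges of $\mathbb G$, the weighted adjacency matrix $F$ satisfies*
$$\|F\|\le\max\Big\{\max_x\|Fe_x\|,\ ad\Big\}+O(L^{2/5}).$$

*Proof.* Let $X$ be the set of nodes of degree above $L^{2/3}$, and $Y\supseteq X$ the set of nodes of degree above $d+L^{1/3}$. Put $k=\lceil L^{2/5}\rceil$.

Whp every node has fewer than $k$ members of $X$ within distance two. Otherwise some tree on $j\le2k+1$ nodes contains $k$ nodes that together send at least $kL^{2/3}/2$ edges out of its node set. The expected number of such configurations is at most
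$$\sum_{j\le2k+1}n(2ed)^je^{-kL^{2/3}/2}=o(1).$$
Whp no two nodes have three common neighbors, since $n^5p^6\to0$.

Let $U$ be the set of nodes within distance two of $Y$. Chernoff's bound gives $\mathbb E|Y|\le ne^{-L^{1/6}/3}$, and whp all degrees are at most $L$. So whp $|U|\le n/L^2$. The expected number of sets of $j\le n/L^2$ nodes spanning at least $2j$ edges is at most
$$\sum_{1\le j\le n/L^2}\big(e^3d^2j/(16n)\big)^j=o(1).$$
Hence every subgraph of $\mathbb G[U]$ has a node of degree at most 3. It follows that $\mathbb G[U]$ has an orientation with out-degrees at most 3.

Now split the edges into four classes.

1. Edges with no endpoint within distance one of $Y$. They contribute norm at most $a(d+L^{1/3})$.
2. Edges $xz$ where $z\notin X$ and $x$ is the only neighbor of $z$ in $X$. They form disjoint stars and contribute at most $\max_x\|Fe_x\|$.
3. The other edges meeting $X$. They form a graph with degrees at most $3k$ and contribute $O(L^{2/5})$.
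4. The remaining edges, which lie inside $U\setminus X$. Their adjacency matrix is $T+T^\top$, where $T$ has row sums at most 3 and column sums at most $L^{2/3}$. They contribute $O(L^{1/3})$.

The first two classes share no node, so the norm of their sum is the larger of their norms. ∎

Fix a small $\eta>0$ with $\sqrt{1-4\eta}\ge1-c/2$, and set
$$\tau=(1-4\eta)\Delta,\quad\nu=\sqrt{(1-3\eta)\Delta},\quad s=\frac{\eta\sqrt\Delta}3,\quad k_0=\frac{(1-9\eta)L}{\log d},\quad\varepsilon=n^{-(1/2-5\eta)\alpha}.$$
The set $W$ of *hubs* consists of the nodes of $\mathbb G$ with degree at least $\tau$. On the event $\mathcal E$ of Proposition 4, every subgraph with degrees below $\tau$ has norm at most $\nu-s$.

For $x\in W$ and $z\ne x$, consider the walks from $x$ to $z$ whose interior avoids $W\cup\{z\}$. Give a walk with $k$ edges the weight $\nu^{1-k}$, and let $\Gamma(x,z)$ be the total weight. Put $\Gamma(z)=\sum_{x\in W\setminus\{z\}}\Gamma(x,z)$.

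**Proposition 5.** *In the sparse regime, whp $|W|\le n^{5\eta}$, distinct hubs are at distance at least $k_0$, and $\Gamma(z)\le\varepsilon$ for every hub and for all but $o(n)$ other nodes.*

*Proof.* Let $q_j=\mathbb P(\mathrm{Bin}(n,p)\ge j-2)$. Then $q_0=1$ and $q_\tau=n^{-1+4\eta+o(1)}$, which bounds $|W|$ by Markov's inequality.

Let $Z_k(z)$ count the self-avoiding paths with $k\ge1$ edges from $z$ to a hub. Given a path from $z$ to $x$, disregard its edges and the pair $xz$. The remaining edges at $x$ and at $z$ are independent. Therefore
$$\mathbb E\big[Z_k(z)\mathbf 1_{\deg z\ge j}\big]\le d^kq_\tau q_j.\tag{6}$$
Since $d^{k_0}=n^{1-9\eta}$, the sum of (6) over $k<k_0$ is at most $q_jn^{-5\eta+o(1)}$. Taking $j=\tau$ and summing over $z$ proves the claim about distances.

It remains to show that
$$\mathbb P\big(\Gamma(z)>\varepsilon,\ \deg z\ge j,\ \mathcal E\big)\le q_jn^{-5\eta+o(1)}.\tag{7}$$
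Indeed, a union bound with $j=\tau$ then handles the hubs, and Markov's inequality with $j=0$ handles the other nodes.

*Case $d\le s/2$.* We use the self-avoiding path expansion from localization theory [17]. Cutting a walk at last exits decomposes it into a path and one closed walk in $\mathbb G-W$ at each interior node of the path. On $\mathcal E$, each such node together with its closed walks contributes a factor of at most
$$\sum_{i\ge0}(\nu-s)^i\nu^{-i-1}=1/s.$$
Thus $\Gamma(z)\le\sum_kZ_k(z)s^{1-k}$. We have already bounded the probability that a term with $k<k_0$ is nonzero. By (6), the other terms have expectation, on $\{\deg z\ge j\}$, at most
$$2s(d/s)^{k_0}q_\tau q_j=s^{-k_0}q_jn^{-5\eta+o(1)}.$$
Since $s^{-k_0}=n^{-(1/2-9\eta/2+o(1))\alpha}\le\varepsilon$, Markov's inequality gives (7).

*Case $d>s/2$.* Here $\alpha=2+o(1)$, so $\varepsilon=n^{-1+10\eta+o(1)}$. Fix $x\ne z$. From $\mathbb G-\{x,z\}$, delete all nodes whose degree in that graph is at least $\tau$, and call the resulting adjacency matrix $F$. Put $R=(\nu-F)^{-1}$ if $\|F\|\le\nu-s$, and $R=0$ otherwise.

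The matrix $R$ is nonnegative and independent of the edges at $x$ and $z$. Its entries sum to at most $n/s$. On $\mathcal E\cap\{x\in W\}$,
$$\Gamma(x,z)\le\mathbb A_{xz}+\sum_{a,b}\mathbb A_{xa}R_{ab}\mathbb A_{bz}.$$
Taking expectations as in (6) and summing over $x$ gives
$$\mathbb E\big[\Gamma(z)\mathbf 1_{\deg z\ge j}\mathbf 1_{\mathcal E}\big]\le nq_\tau q_j(p+p^2n/s)=q_jn^{-1+4\eta+o(1)}.$$
Again (7) follows. ∎

### B. Sampling requirements of selection

We can now prove the main results.

**Theorem 1 (A second, almost nonnegative eigenvector).** *Fix $\xi>0$. In the sparse regime, whp $A$ has a simple eigenvalue below $\lambda_1$ whose unit eigenvector satisfies*
$$\kappa(v)\le n^{-(1/2-\xi)\alpha},$$
*and all but $o(n)$ entries of $u$ obey the same bound. Conversely, whp every unit vector $v\perp u$ satisfies*
$$\sqrt2\,\kappa(v)\ge u_{\min}\ge n^{-(\beta/2+o(1))\alpha},$$
*where $\beta<2$ is as in (3), and $\beta=1$ if $d\to\infty$.*

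*Proof.* Proposition 4 gives $\lambda_1\le\sqrt L$. By (3), $\lambda_1^D\le n^{(\beta/2+o(1))\alpha}$. The converse now follows from (1).

Choose $\eta$ so small that also $11\eta<\xi$ and $\beta<2-50\eta$. We apply Proposition 3 to the hubs that lie in $G$. Their number is $h\le n^{5\eta}\le n^{5\eta\alpha/2}$, so $\varepsilon\le1/(4h^2)$. Also $\nu\ge\|A_0\|+s$.

The star at a hub $x$ and Proposition 4 give $\mu_x=\sqrt{\deg x}+O(L^{2/5})$. Nodes of degrees $\lfloor(1-\eta)\Delta\rfloor$ and $\lfloor(1-2\eta)\Delta\rfloor$ therefore satisfy (i).

For (ii), let $t\in[\nu,\lambda_1]$. Expanding in walks gives $M_{xy}(t)\le M_{xy}(\nu)=\Gamma(x,y)\le\varepsilon$. Since $D<2k_0$, a shortest path between two hubs contains no third hub. That path alone gives
$$M_{xy}(t)\ge\lambda_1^{-D}\ge n^{-(\beta/2+o(1))\alpha}>4n^{-(1-35\eta/2)\alpha}\ge4h^3\varepsilon^2.$$
Proposition 3 now yields $\kappa(v)\le n^{-(1/2-11\eta)\alpha}$.

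Finally, let $z\notin W$. The eigenvector equation gives $u_z=\sum_{x}[(\lambda_1-A_0)^{-1}B]_{zx}u_x$, where $x$ ranges over the hubs of $G$. Use $u_x\le1$ and $\lambda_1\ge\nu$, and split each walk at its first visit to $z$. This gives
$$u_z\le\Gamma(z)\,[(\nu-A_0)^{-1}]_{zz}\le\Gamma(z)/s.$$
Proposition 5 completes the proof. ∎

**Theorem 2 (Sample complexity of selection).** *Fix $c\in(0,1)$. The following hold whp.*

*(a) If $d\ge5$ is constant, then $n^{(1-o(1))\alpha}\le m^*(G)\le n^{2\alpha}$.*

*(b) If $d\to\infty$ and $d\le(1-c)d_c$, then $m^*(G)=n^{(1+o(1))\alpha}$.*

*(c) If $(1+c)d_c\le d=n^{o(1)}$, then $m^*(G)=n^{1+o(1)}$.*

*In (b) and (c), $m^*(G)=u_{\min}^{-2+o(1)}$. In (a) and (b), the lower bound $n^{(1-o(1))\alpha}$ also holds for every estimator, in the two-instance sense of Proposition 2(b).*

*Proof.* In cases (a) and (b), fix a small $\xi>0$. By Theorem 1, Proposition 2 applies with $n^{-(1/2-\xi)\alpha}$ in place of $\varepsilon$ whenever $m\le n^{(1-3\xi)\alpha}$. Its part (a) also needs $m/n\to\infty$, which holds at the top of this range because $\alpha\ge2$. This proves both lower bounds. The upper bounds, and the relation to $u_{\min}$ in (b), follow from Proposition 1 and Theorem 1.

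In case (c), whp $\|\mathbb A-\mathbb E\mathbb A\|\le(1-c')d$ for some constant $c'>0$. This follows from (4) if $d\le L^{2/3}$, and from the bound $O(\sqrt d+\sqrt L)$ otherwise. In particular, $\|\mathbb A\|\le2d$. The $o(n)$ nodes outside $G$ then span $o(dn)$ edges, so $G$ has average degree $(1-o(1))d$. Hence
$$(1-o(1))d\le\lambda_1=u^\top Au\le p\|u\|_1^2+(1-c')d,$$
and $\|u\|_1=\Omega(\sqrt n)$. By (3), $\lambda_1^D\le(2d)^D\le n^{1+o(1)}$. Now (1) and $u_{\min}\le N^{-1/2}$ give $u_{\min}=n^{-1/2+o(1)}$. Proposition 1 finishes the proof. ∎

For example, take $d=(\log n)^\gamma$ with $\gamma>0$ fixed. Then, in probability,
$$\frac{\log m^*(G)}{\log n}\ \longrightarrow\ \begin{cases}1/\gamma,&\gamma<1/2,\\[2pt]1,&\gamma\ge1/2.\end{cases}$$
On a finer scale, the limit is 2 at $d=(1-c)d_c$ and 1 at $d=(1+c)d_c$.

**Remark 1.** In the sparse regime, the cost comes entirely from selection. Once $m/n\to\infty$, some sample eigenvector is an accurate estimate of $u$. For the filter of Proposition 2, Algorithm 1 rejects that eigenvector whp throughout the range $n\ll m\le n^{(1-\xi)\alpha}$. It prefers an almost nonnegative competitor that carries less noise.

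### C. Known edges and a known filter

The hard filter in Theorem 2 depends on $G$, and the second instance in Proposition 2(b) is dense. For constant $d$, both features can be removed at the cost of half the exponent.

**Theorem 3.** *Fix $d\ge5$, $\omega>0$ and $\xi\in(0,1/2)$. There is a deterministic filter of order $O(\log n\log\log n)$ such that whp $G$ has two edge weightings, with weights in $[1,1+\omega]$, for which:*

- *both covariances satisfy $\delta\ge(1/3-o(1))\|C\|$;*
- *the two centralities have inner product $o(1)$;*
- *for $m\le n^{(1/2-\xi)\alpha}$, the two laws of the data have total variation distance $o(1)$.*

*Thus, for such $m$, even an estimator that knows $G$, the filter and both candidate weightings succeeds with probability at most $1/2+o(1)$ on one of them.*

*Proof.* Use the notation of Section IV-A, with $\eta$ small, $8\eta<\omega$ and $6\eta<\xi$. Take nodes $x,y$ of $G$ with degrees $\lfloor(1-\eta)\Delta\rfloor$ and $\lfloor(1-2\eta)\Delta\rfloor$. By Proposition 5, the balls $V_x,V_y$ of radius $r=\lfloor k_0/2\rfloor-2$ around them are disjoint and nonadjacent. By (6), whp all other nodes of these balls have degree below $0.6\Delta$, since $nd^rq_\tau q_{0.6\Delta}=o(1)$.

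Put $a=1+8\eta$ and $b=1+4\eta$. Let $A'$ have weight $a$ on the edges inside $V_x$, weight $b$ on those inside $V_y$, and weight 1 elsewhere. Define $A''$ by exchanging $a$ and $b$.

Let $(\rho_x,\phi_x)$ and $(\rho_y,\phi_y)$ be the leading unit eigenpairs of $G[V_x]$ and $G[V_y]$, extended by zero. By Proposition 4,
$$\rho_x\sim\sqrt{(1-\eta)\Delta},\qquad\rho_y\sim\sqrt{(1-2\eta)\Delta}.$$
After division by $\sqrt\Delta$, the numbers $a\rho_x>a\rho_y>b\rho_x>b\rho_y$ tend to four distinct deterministic limits above $1+2\eta$.

By the path expansion in Proposition 5, $\phi_x(z)$ is at most the sum of $s^{-k}$ over the paths from $x$ to $z$, where $k$ is the length of the path. The sum of $s^{-k}$ over all paths of length $k\ge r$ that start at a hub has expectation at most
$$2nq_\tau(d/s)^r=n^{-(1/4-9\eta/4+o(1))\alpha},$$
where we used $\alpha\to\infty$. The residual $(A'-a\rho_x)\phi_x$ comes only from nodes at distance $r$ from $x$, and degrees are at most $L$. Whp its norm is therefore at most
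$$\zeta=n^{-(1/4-3\eta)\alpha}.$$
The other three residuals obey the same bound.

Deleting $x$ and $y$ from either weighted graph leaves norm at most $(1+o(1))\sqrt\Delta$, by Proposition 4. By interlacing, each matrix has at most two eigenvalues above $(1+\eta)\sqrt\Delta$. The residual bounds locate both of them, and place their eigenvectors within $O(\zeta)$ of $\phi_x$ and $\phi_y$. The centrality is close to $\phi_x$ for $A'$ and to $\phi_y$ for $A''$, and these two vectors have disjoint supports.

Define a function on five disjoint closed intervals. It equals 1 on $[-2,1+\eta]$, equals $\sqrt2$ near the two limits belonging to $x$, and equals $\sqrt3$ near the two belonging to $y$. By the Bernstein–Walsh theorem, a locally constant function on a fixed finite union of closed intervals can be approximated by polynomials with error exponentially small in the degree. So some polynomial $P$ of degree $O(L\log L)$ approximates ours within $\zeta/n$.

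Take $\mathcal H(\lambda)=P(\lambda/\sqrt\Delta)$. Both covariances are then within $O(\zeta)$, in Frobenius norm, of
$$I+\phi_x\phi_x^\top+2\phi_y\phi_y^\top.$$
This gives the eigengaps. It also bounds the Kullback–Leibler divergence by $O(m\zeta^2)=o(1)$. ∎

## V. Discussion

We showed that, for diverging mean degree $d=n^{o(1)}$ away from $d_c$, the smallest centrality gives the exact worst-case exponent of selection by signs on Erdős–Rényi graphs. Below $d_c$, the obstruction is a second eigenvector whose negative part is almost as small as orthogonality to $u$ allows. At constant degree $d\ge5$, no polynomial number of signals suffices for all admissible filters.

These results are asymptotic, and $d_c$ grows too slowly for them to predict behavior at the sizes simulated in [1]. The bounds for arbitrary estimators use weighted alternatives, so they leave room for methods that exploit weights being exactly 1. We have not determined the constant in the exponent for fixed $d$, or treated $1<d<5$ or the window $d\sim d_c$. Since Proposition 3 is deterministic, it may also be useful for the Watts–Strogatz graphs examined in [1].

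## References

[1] T. M. Roddenberry and S. Segarra, "Blind estimation of eigenvector centrality from graph signals: Beyond low-pass filtering," arXiv:2005.00659.

[2] T. M. Roddenberry and S. Segarra, "Blind inference of eigenvector centrality rankings," arXiv:2008.11330.

[3] Y. He and H.-T. Wai, "Estimating centrality blindly from low-pass filtered graph signals," arXiv:1910.13137.

[4] Y. He and H.-T. Wai, "Identifying first-order lowpass graph signals using Perron Frobenius theorem," arXiv:2101.07938.

[5] C. Zhang, Y. He and H.-T. Wai, "Detecting low pass graph signals via spectral pattern: Sampling complexity and applications," arXiv:2306.01553.

[6] H. Huang and M. Rudelson, "Size of nodal domains of the eigenvectors of a G(n,p) graph," arXiv:1905.00447.

[7] M. Krivelevich and B. Sudakov, "The largest eigenvalue of sparse random graphs," *Combin. Probab. Comput.*, 2003.

[8] T. Martin, X. Zhang and M. E. J. Newman, "Localization and centrality in networks," arXiv:1401.5093.

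[9] J. Alt, R. Ducatez and A. Knowles, "Poisson statistics and localization at the spectral edge of sparse Erdős–Rényi graphs," *Ann. Probab.*, 2023; and "Localized phase for the Erdős–Rényi graph," arXiv:2305.16294.

[10] E. Hiesmayr and T. McKenzie, "The spectral edge of constant degree Erdős–Rényi graphs," arXiv:2309.11007.

[11] O. Riordan and N. Wormald, "The diameter of sparse random graphs," arXiv:0808.4067.

[12] F. Benaych-Georges, C. Bordenave and A. Knowles, "Largest eigenvalues of sparse inhomogeneous Erdős–Rényi graphs," arXiv:1704.02953.

[13] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, 2016.

[14] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," arXiv:1011.3027.

[15] V. Koltchinskii and K. Lounici, "Asymptotics and concentration bounds for bilinear forms of spectral projectors of sample covariance," *Ann. Inst. H. Poincaré Probab. Statist.*, 2016.

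[16] S. M. Cioabă and D. A. Gregory, "Principal eigenvectors of irregular graphs," *Electron. J. Linear Algebra*, 2007.

[17] M. Aizenman and S. Warzel, *Random Operators*, American Mathematical Society, 2015.
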